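# Checking morality is fixed-parameter tractable in the excess

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In a faithful Bayesian network, the Markov blanket of a variable [Pearl, 1988] is its neighbourhood in the moral graph. A symmetric family of learned blankets is therefore consistent with a directed acyclic graph (DAG) exactly when the graph it defines is moral. [Verma and Pearl, 1993] proved that checking morality is NP-complete. The manuscript [Anonymous, n.d.] and its arXiv version [Li *et al.*, 2019] studied the problem under degree bounds. They also characterized moral graphs by *perfect elimination kits*, in which each simplicial node is removed together with an *excess* of edges between its neighbours.

Chordal graphs need no excess, and they are easy to recognize. We ask whether morality remains easy when only a little excess is needed. The excess edges are the marriages of the underlying DAG, so this covers all blanket families that come from networks with few v-structures, however large the blankets are. Exhaustive search handles total excess $k$ on $n$ nodes in time $n^{O(k)}$. We know of no earlier study of this parameter.

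This paper makes two contributions. First, we give an algorithm that decides in time $2^{O(k^3)}n^{O(1)}$ whether a graph is the moral graph of a DAG with at most $k$ marriages, and finds such a DAG (Theorem 2). It needs no bound on degree or treewidth. Second, we show that closeness to a chordal graph does not explain this tractability. Checking morality is NP-complete for graphs that differ from a chordal graph in one edge, whether added or deleted (Theorem 1). Section 9 of [Anonymous, n.d.] asks whether morality is easy to check after adding one edge to a graph known to be moral. Unless P = NP, the answer is no even when the known graph is chordal.

The closest algorithmic results are that chordal deletion and chordal editing are fixed-parameter tractable [Marx, 2010; Cao and Marx, 2016]. Those problems allow any edge to be deleted. Here an edge can be deleted only after a common neighbour of its ends has been eliminated, which may require other deletions far away. Among related work on DAGs, [Radhakrishnan *et al.*, 2016] studied the number of v-structures when the skeleton is given, and [Grüttemeier and Komusiewicz, 2020] studied score-based learning when the moral graph must be sparse.

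We use three earlier ideas. The marking of edges comes from [Pearl and Wermuth, 1993], as reported in [Verma and Pearl, 1993]. Minimal join graphs come from [Janssen *et al.*, 1989]. Replacing part of a solution by one that reaches farthest at the same cost is in the spirit of important separators [Marx, 2006].

## 2 Preliminary

Graphs are finite and simple. We write $N[x]$ for the closed neighbourhood of $x$ in $G=(V,E)$. The empty set counts as a clique. A node $x$ is *simplicial* if $N[x]$ is a clique. A graph is chordal if and only if it can be emptied by repeatedly deleting simplicial nodes [Dirac, 1961].

**Definition 1** The **family** of a node in a DAG consists of the node and its parents. The **moral graph** of the DAG joins two nodes whenever they lie in a common family. A **marriage** is an edge of the moral graph whose ends are not joined by an arc.

**Definition 2** A **perfect elimination kit** deletes all nodes of a graph, one at a time. Each node must be simplicial in the current graph. It is deleted together with a set of current edges between its neighbours, called its **excess**.

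**Definition 3** The **excess of a graph** $G$, written $\mathrm{ex}(G)$, is the least number of marriages in a DAG whose moral graph is $G$. It is infinite if there is no such DAG.

*Remark 1* The number $\mathrm{ex}(G)$ is also the least total size of the excesses in a perfect elimination kit. Given a kit, take the current neighbours of each deleted node as its parents. The marriages are then exactly the excess edges. Given a DAG, delete sinks in turn, and delete each marriage with the last common child of its ends.

## 3 Graphs of small excess

In this section, we restate the problem so that an excess edge is paid for only when one of its ends is eliminated. We then show that, once simplicial nodes are gone, the maximal cliques of a graph of small excess are arranged along few paths.

**Definition 4** A **state** is a pair $\sigma=(S,C)$, where $S\subseteq V$ is the set of eliminated nodes and $C\subseteq E$ is the set of **marked** edges. Put $N_\sigma[x]=N[x]\setminus S$.

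A **move** at $\sigma$ is a pair $(x,K)$, where $K$ is a clique and $x\in K\subseteq N_\sigma[x]$. It **drops** the edges $xy$ with $y\in N_\sigma[x]\setminus K$, and it is **legal** if all of them are marked. The move eliminates $x$ and marks all edges inside $K$. Its **cost** is the number of edges it drops. The move and its node are **free** if the cost is zero, and **paid** otherwise.

A remaining node has a free move exactly when it is simplicial in $G-S$.

**Definition 5** A **run** from $\sigma$ is a sequence $\pi$ of successively legal moves. We write $V(\pi)$ for the nodes it eliminates and $\mathrm{cost}(\pi)$ for its total cost. It is **complete** if no node remains after it. Concatenation of runs is written as a product.

*Remark 2* A move of $w$ marks only edges inside $N[w]$. Hence the legality and cost of a move of $x$ depend only on the starting state and on the earlier moves of neighbours of $x$.

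**Lemma 1** *A set of edges is the set of marriages of a DAG with moral graph $G$ if and only if it is the set of edges dropped by a complete run from $(\emptyset,\emptyset)$.*

*Proof* Given a DAG, eliminate children before parents, using the family of each node as its clique. The dropped edges are the marriages. Each was marked earlier by a common child of its ends.

Given a complete run, let $K\setminus\{x\}$ be the parents of $x$ for each move $(x,K)$. This defines a DAG whose families are cliques of $G$. When the first end of an edge is eliminated, the edge either becomes an arc or is dropped. In the second case it was marked, so it lies in a family. □

**Definition 6** Let $\pi$ be a run from $\sigma$. For each edge that is unmarked in $\sigma$ and dropped by $\pi$, the node whose move first marks it is a **witness** of $\pi$. The **key nodes** of $\pi$ are its paid nodes and its witnesses.

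There are at most $2\,\mathrm{cost}(\pi)$ key nodes. For $X\subseteq V$, let $\pi-X$ be obtained by deleting the moves of nodes in $X$ and replacing every other move $(x,K)$ by $(x,K\setminus X)$.

**Lemma 2** *Let $\pi$ and $\beta$ be runs from $\sigma$ such that no paid node of $\beta$ is a witness of $\pi$. Then $\beta\,(\pi-V(\beta))$ is a run from $\sigma$. Each surviving move of $\pi$ drops only edges that it dropped in $\pi$.*

*Proof* Suppose that a surviving move $(x,K\setminus V(\beta))$ drops $xy$. Then $y\notin K\cup V(\beta)$, and $y$ is not eliminated before $x$ in $\pi$. So $(x,K)$ drops $xy$ in $\pi$.

If $xy$ is unmarked in $\sigma$, let $w$ be its witness. If $w\notin V(\beta)$, the move of $w$ survives and still marks $xy$. If $w\in V(\beta)$, then $\beta$ eliminates $w$ by a free move while its neighbours $x$ and $y$ are present. That move marks $xy$. □

In particular, making a free move never increases the cost of completing a run. We therefore make free moves from $(\emptyset,\emptyset)$ as long as possible and discard the eliminated nodes. If nothing remains, the excess is zero.

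For the rest of this section and the algorithm in Section 4, we assume that **$G$ is non-empty and has no simplicial node**. The starting state is $\sigma_0=(\emptyset,C_0)$, where $C_0$ holds the marks made so far. We seek a complete run from $\sigma_0$ of cost at most $k$, where $k\ge1$.

**Lemma 3** *If a move $(x,K)$ at $(S,C)$ has cost $c$, then $x$ lies in at most $2^c$ maximal cliques of $G-S$.*

*Proof* Let $M$ be such a clique. There are at most $2^c$ choices for $M\setminus K$. By maximality, $M\cap K$ consists of all nodes of $K$ adjacent to every node of $M\setminus K$. □

**Definition 7** A **bag** is a maximal clique of $G$. A **join graph** is a graph $J$ on the bags such that, for every clique $X$, the bags containing $X$ induce a connected subgraph. It is **minimal** if deleting any edge destroys this property. We write $J_x$ for the set of bags containing $x$, and put $\mu(J)=|E(J)|-|V(J)|$.

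Equivalently, any two bags $Q,Q'$ are connected in $J$ through bags containing $Q\cap Q'$. A minimal join graph can thus be found in time polynomial in $n$ and the number of bags, by deleting edges from the complete graph. The next lemma is known [Janssen *et al.*, 1989], and we include a proof for completeness.

**Lemma 4** *All minimal join graphs of $G$ have the same number of edges.*

*Proof* Label an edge $QQ'$ by $Q\cap Q'$. For a clique $X$, take the smallest equivalence relation on the bags containing $X$ that relates $Q$ and $Q'$ whenever $Q\cap Q'\ne X$.

A graph on the bags is a join graph if and only if, for each $X$, its edges labelled $X$ connect these classes. The condition is necessary because every other edge between bags containing $X$ stays inside a class. It is sufficient by downward induction on $|X|$.

The conditions for different $X$ concern disjoint sets of edges. So in a minimal join graph, the number of edges labelled $X$ is the number of classes minus one. □

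**Lemma 5** *Every join graph of $G$ has minimum degree at least $2$. If there is a complete run from $\sigma_0$ of cost at most $k$, then $G$ has at most $2^kn$ bags, and every minimal join graph $J$ satisfies $\mu(J)<4^k$.*

*Proof* A join graph is connected, and it has at least two bags because $G$ is not complete. If $Q$ had only one neighbour $Q'$, a node of $Q\setminus Q'$ would lie in no other bag and would be simplicial. This proves the first statement.

Each bag is a maximal clique of the current graph when its first node is eliminated. Lemma 3 therefore gives the bound on the number of bags.

To bound $\mu$, insert the nodes in the reverse order of the run. We maintain a graph whose vertices, called members, are cliques of the inserted graph, with repetitions allowed. For each clique $X$, the members containing $X$ will induce a non-empty connected subgraph. Start with the single member $\emptyset$, so that $\mu=-1$.

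When $x$ is inserted, let $M_1,\dots,M_r$ be the maximal cliques containing it. Add them as pairwise adjacent members, and join each $M_i$ to one old member containing $M_i\setminus\{x\}$. This preserves the property and increases $\mu$ by $\binom r2$. By Lemma 3, the increase is zero for a free move and at most $4^c$ for a move of cost $c\ge1$. At the end, $\mu<4^k$.

If a member is contained in another member, then it has a neighbour that contains it. Contract it into that neighbour. This preserves the property and does not increase $\mu$. Repeating the step gives a join graph with $\mu<4^k$, and Lemma 4 finishes the proof. □

From now on, fix a join graph $J$ with $\mu(J)<4^k$. The sum of $d(Q)-2$ over all bags is $2\mu(J)$, so fewer than $2\cdot4^k$ bags have degree at least $3$.

**Definition 8** A run **touches** a bag if it eliminates a node of that bag.

An untouched bag is still a maximal clique of the remaining graph. A cheap run can touch many bags, but few bags suffice to describe what is left of them.

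**Lemma 6** *Let $\rho$ be a run from $\sigma_0$ of cost at most $k$.*

1. *The touched bags induce a subgraph of $J$ with at most $k$ components.*
2. *There is a set $F(\rho)$ of at most $2^k$ bags such that, for every touched bag $Q$, the set $Q\setminus V(\rho)$ is contained in a member of $F(\rho)$. It can be computed in time polynomial in $n$ and $|V(J)|$.*

*Proof* Since $G$ has no simplicial node, every free node has a neighbour that was eliminated earlier. Hence $G[V(\rho)]$ has at most $k$ components. The bags meeting one component induce a connected subgraph of $J$. This proves part 1.

For part 2, start with $F=\emptyset$ and follow the run. Let $\sigma=(S,C)$ be the current state and $x$ the next node. If its move is paid, add to $F$ one bag containing each maximal clique of $G-S$ through $x$.

If the move is free, then $x$ lies in a touched bag, and hence in some $Q\in F$. Replace $Q$ by a bag containing the clique $N_\sigma[x]$. This loses nothing, because $Q\setminus S\subseteq N_\sigma[x]$.

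In both cases the newly touched bags are accounted for. If the paid moves have costs $c_1,c_2,\dots$, then $|F|\le\sum_i2^{c_i}\le2^k$ by Lemma 3. □

## 4 Complexity

Deleting the paid nodes of a complete run leaves a chordal graph. Graphs of small excess are therefore close to chordal. Our first theorem shows that such closeness alone does not make morality easy.

**Theorem 1** *Checking morality is NP-complete for each of the following classes, even if the modified edge is given:*

1. *graphs obtained from a chordal graph by adding one edge;*
2. *graphs obtained from a chordal graph by deleting one edge.*

*On the first class, it is also W[1]-hard, with parameter $p$, to decide whether the graph is the moral graph of a DAG whose marriages have a vertex cover of size at most $p$.*

The reduction is given in the appendix. The rest of this section develops the algorithm. It tabulates optimal runs along the paths of $J$ and uses them to restrict each branching step to a short list.

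**Definition 9** A **thread** is a path $I=(Q_1,\dots,Q_g)$ in $J$, with a chosen direction, all of whose bags have degree $2$ in $J$. Put $U_I=\{x: J_x\subseteq\{Q_1,\dots,Q_g\}\}$.

There are at most $2|V(J)|^2$ threads.

**Definition 10** A **task** specifies a set $U$ of nodes and a **value** for each run from $\sigma_0$.

- In the **global task**, $U=V$. The value is $1$ for a complete run and $0$ otherwise.
- In the **task of a thread** $I=(Q_1,\dots,Q_g)$, $U=U_I$. The value is the largest $r\ge0$ such that $Q_1,\dots,Q_r$ are all touched.

A run is **allowed** if it eliminates only nodes of $U$. A run $\rho$ from $\sigma_0$ is **closed** if no remaining node of $U$ is simplicial in $G-V(\rho)$.

For each thread $I$ and each $1\le c\le k$, let $\beta(I,c)$ be a run from $\sigma_0$ of maximum value among the allowed runs of cost at most $c$ for the task of $I$. We choose it to be closed, which is possible by appending free moves.

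Now fix a task, a closed allowed run $\rho$ from $\sigma_0$, and a budget $c$ with $\mathrm{cost}(\rho)+c\le k$. Let $\sigma=(S,C)$ be the state after $\rho$.

Choose a *target* bag $T$ as follows. In the global task, take any bag containing a remaining node. In the task of a thread, take the first bag of the thread not touched by $\rho$. Every continuation of $\rho$ that increases the value touches $T$. If there is no target, the value cannot increase.

**Definition 11** Let $P_0$ consist of $T$, the bags of $F(\rho)$, all bags of degree at least $3$ and, in the task of a thread, the two end bags of that thread. For a set of bags $P\supseteq P_0$, we use the following terms.

- The **zone** $Z(P)$ consists of $P$ and all bags touched by $\rho$.
- A **gap** is a component of $J-Z(P)$. It is a path of untouched bags of degree $2$.
- A **tail** is a thread $(Q_i,\dots,Q_g)$ with $i\le2^k+1$, where $(Q_1,\dots,Q_g)$ is a gap read in either direction.
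- The set $P^+$ consists of $P$ and the first bags of all tails.
- The **candidates** of $P$ come from the runs $\beta=\beta(I,c')$, where $I$ is a tail and $1\le c'\le c$. They are the bags of $F(\beta)$, together with one bag containing each paid node of $\beta$.

An **anchor set** is obtained from $P_0$ by at most $2k$ steps, each of which adds one candidate of the current set.

**Definition 12** The list $L(\rho,c)$ contains the following for each anchor set $P$.

1. Every non-empty run $\beta(I,c')$ such that $I$ is a tail, $U_I\subseteq U$ and $1\le c'\le c$.
2. A selection of single moves. Consider the legal moves $(x,K)$ at $\sigma$ of cost at most $k$ such that $x\in U$, $J_x\subseteq Z(P)\cup P^+$, and $K$ is a maximal clique of $G-S$. Group them by the pair $(N_\sigma[x],K)$. Keep $2k+1$ moves from each group, or the whole group if it is smaller.

**Lemma 7** *Every member of $L(\rho,c)$ is an allowed run from $\sigma$ of positive cost. The list has $2^{O(k^2)}$ members. Given the runs $\beta(I,c')$ for $c'\le c$, it can be computed in time $2^{O(k^2)}(n|V(J)|)^{O(1)}$.*

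*Proof* If $I$ is a tail, no node of $U_I$ belongs to $S$ or has a neighbour in $S$. By Remark 2, $\beta(I,c')$ is also a run from $\sigma$, with the same move costs. Its first move is paid because $G$ has no simplicial node. The single moves are paid because $\rho$ is closed.

Every anchor set $P$ has size $2^{O(k)}$. By Lemma 6, the zone has at most $k+|P|$ components, so $\mu(J[Z(P)])\ge-k-|P|$. Deleting a gap decreases $\mu$ by one. There are therefore fewer than $4^k+k+|P|$ gaps. It follows that $P$ has $2^{O(k)}$ tails and candidates, and that there are $2^{O(k^2)}$ anchor sets.

Consider a move $(x,K)$ in part 2. Every clique of $G-S$ containing $x$ lies in a bag of $Z(P)\cup P^+$. Since $F(\rho)\subseteq P$, it lies in a bag of $P^+$. Thus $K=Q\setminus S$ for some $Q\in P^+$. Moreover, $N_\sigma[x]$ is the union of $K$ and at most $k$ further sets of this form, one containing each dropped edge. So there are at most $|P^+|^{k+1}=2^{O(k^2)}$ groups. The moves are found by trying every node $x$ and every $Q\in P^+$. □

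The following lemma is the main step.

**Lemma 8** *Let $\pi$ be an allowed run from $\sigma$ of cost at most $c$ such that $\rho\pi$ has greater value than $\rho$. Then there is an allowed run $\pi'$ from $\sigma$ that begins with a member of $L(\rho,c)$, costs no more than $\pi$, and gives $\rho\pi'$ at least the value of $\rho\pi$.*

*Proof* Start with $P=P_0$. While some candidate contains a key node of $\pi$ that lies in no bag of $Z(P)$, add that candidate to $P$. There are at most $2k$ key nodes, so we end with an anchor set $P$ satisfying the following.

$(\ast)$ *Every key node of $\pi$ that lies in a candidate also lies in a bag of $Z(P)$.*

Let $(x,K)$ be the first move of $\pi$ that touches a bag of $Z(P)$. It exists because $\pi$ touches $T$. For every earlier node $w$ of $\pi$, the connected set $J_w$ lies inside one gap. There are two cases.

*Case 1: no earlier node of $\pi$ is adjacent to $x$.* By Remark 2, we may move $(x,K)$ to the front of $\pi$. We may also enlarge $K$ to a maximal clique of $G-S$, since this drops no additional edge and loses no mark.

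By Lemma 3, $x$ lies in at most $2^k$ bags untouched by $\rho$. As $J_x$ is connected and meets the zone, $J_x\subseteq Z(P)\cup P^+$. So $(x,K)$ belongs to one of the groups in Definition 12. If it was kept, we are done.

Otherwise, $2k+1$ moves of its group were kept. Choose one of them, $(x',K)$, such that $x'$ is not an end of any edge dropped by $\pi$. Since $N_\sigma[x]=N_\sigma[x']$, exchanging $x$ and $x'$ is an automorphism of $G-S$. Apply it to every move of $\pi$ to obtain $\pi'$.

The first move of $\pi'$ is $(x',K)$, which is legal. The edges dropped by later moves of $\pi$ avoid both $x$ and $x'$. The corresponding moves of $\pi'$ therefore drop the same edges. Each such edge is marked in $\sigma$, or by an earlier move of $\pi$ whose image also marks it. Hence $\pi'$ is an allowed run with the same cost and length as $\pi$.

A bag untouched by $\rho$ is a maximal clique of $G-S$, so it contains $x$ if and only if it contains $x'$. Thus $\rho\pi'$ and $\rho\pi$ touch the same bags. They have the same value in either kind of task.

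*Case 2: some earlier node $w$ of $\pi$ is adjacent to $x$.* Let $(Q_1,\dots,Q_g)$ be the gap containing $J_w$. The set $J_x$ meets both $J_w$ and the zone. We can therefore direct the gap so that $x\in Q_1\cap\dots\cap Q_j$ and $w\in Q_j$ for some $j$.

Let $Q_i,\dots,Q_h$ be the first maximal stretch of consecutive bags in this gap that are touched before the move of $x$. The bags $Q_1,\dots,Q_{i-1}$ contain $x$ and are still untouched just before that move. Lemma 3 gives $i-1\le2^k$, so $I=(Q_i,\dots,Q_g)$ is a tail.

We also have $U_I\subseteq U$. This is immediate for the global task. For the task of a thread, the gap meets the thread because $w\in U$. It then lies inside the thread, whose two end bags are in the zone.

Let $\alpha$ consist of the moves of $\pi$ before $x$ that touch one of $Q_i,\dots,Q_h$. For every node $v$ of $\alpha$, maximality of the stretch gives $J_v\subseteq\{Q_i,\dots,Q_h\}$. Hence every neighbour of $v$ that $\rho\pi$ eliminates before $x$ belongs to $\alpha$. By Remark 2, $\alpha$ is a run from $\sigma_0$, and its moves have the same costs as in $\pi$. It is allowed for the task of $I$, and its cost $c'$ satisfies $1\le c'\le c$.

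Put $\beta=\beta(I,c')$. Its value is at least that of $\alpha$, so it touches all of $Q_i,\dots,Q_h$. In particular, $\beta\in L(\rho,c)$.

We claim that $V(\alpha)\subseteq V(\beta)$. Otherwise, let $v$ be the first node of $\alpha$ outside $V(\beta)$. If $v$ is free in $\alpha$, then it is simplicial in $G-V(\beta)$, although $\beta$ is closed. So $v$ is paid, and is a key node of $\pi$. It survives $\beta$ and lies in a bag touched by $\beta$. By Lemma 6, it lies in a bag of $F(\beta)$, which is a candidate. But $J_v$ lies in a gap, contradicting $(\ast)$.

Every paid node of $\beta$ also lies in a candidate and in no bag of the zone. By $(\ast)$, none is a witness of $\pi$. Lemma 2 now shows that
$$\pi'=\beta\,(\pi-V(\beta))$$
is an allowed run from $\sigma$. It eliminates every node of $\pi$, so the value does not decrease. No move of $\alpha$ survives in $\pi-V(\beta)$, so
$$\mathrm{cost}(\pi')\le c'+(\mathrm{cost}(\pi)-c')=\mathrm{cost}(\pi).\qquad\square$$

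**Algorithm 1** Searching for a run of maximum value

```
Require: a task; an allowed run ρ from σ0; a budget c with cost(ρ) + c ≤ k;
         the runs β(I, c′) for all threads I and all 1 ≤ c′ ≤ c
  function SEARCH(ρ, c)
    while some node of U has a free move after ρ do
      append that move to ρ
    end while
    record ρ
    if c > 0 and there is a target bag then
      for each λ ∈ L(ρ, c) with cost(λ) ≤ c do
        SEARCH(ρλ, c − cost(λ))
      end for
    end if
  end function
```

**Lemma 9** *Algorithm 1 makes $2^{O(k^3)}$ calls. It records only closed allowed runs of cost at most $\mathrm{cost}(\rho)+c$. For every allowed continuation $\pi$ of $\rho$ with cost at most $c$, it records a run whose value is at least that of $\rho\pi$.*

*Proof* By Lemma 7, each call has $2^{O(k^2)}$ children, all with smaller budgets. This gives the first statement, and the second is immediate from the algorithm.

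For the third, use induction on $c$. By Lemma 2, after the free moves we can replace $\pi$ by a continuation with no greater cost and no smaller resulting value. If the recorded run already has that value, we are done. Otherwise Lemma 8 lets us assume $\pi=\lambda\pi''$ with $\lambda\in L(\rho,c)$ and $1\le\mathrm{cost}(\lambda)\le c$. Apply the inductive hypothesis to $\rho\lambda$ and $\pi''$. □

**Theorem 2** *Given any graph $G$ with $n$ nodes and an integer $k$, one can decide whether $\mathrm{ex}(G)\le k$ in time $2^{O(k^3)}n^{O(1)}$. If so, one can find within the same time a DAG with moral graph $G$ and at most $k$ marriages.*

*Proof* Make free moves as long as possible. This settles the cases where the graph is emptied or $k=0$. Otherwise, list the bags of the remaining graph, using the fact that maximal cliques can be listed with polynomial delay [Tsukiyama *et al.*, 1977]. Reject as soon as there are more than $2^kn$. Compute a minimal join graph $J$, and reject if $\mu(J)\ge4^k$. Both rejections are correct by Lemmas 1, 2 and 5.

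Next compute the runs $\beta(I,c)$ for all threads, in the order $c=1,\dots,k$. The first move of a non-empty run from $\sigma_0$ is paid, and its clique may be enlarged to a bag. So try every legal first move $(x,Q)$ with $x\in U_I$, $Q$ a bag, and cost $c_1\le c$. From each, run Algorithm 1 for the task of $I$ with budget $c-c_1$.

Since $c_1\ge1$, these calls use only table entries that have already been computed. By Lemma 9, a recorded run of maximum value is a valid choice of $\beta(I,c)$. If there is no such first move, take the empty run.

Finally, run Algorithm 1 for the global task, from the empty run with budget $k$. It records a complete run if and only if one of cost at most $k$ exists. Prepend the initial free moves and apply Lemma 1 to obtain the DAG.

There are $O(kn|V(J)|^3)$ searches, and $|V(J)|\le2^kn$. Lemmas 7 and 9 give the running time. □

Every marriage joins the two parents in some v-structure. We therefore obtain the following.

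**Corollary 1** *Given only the Markov blankets of a faithful Bayesian network with at most $k$ v-structures, a DAG with the same blankets can be found in time $2^{O(k^3)}n^{O(1)}$.*

## 5 Conclusion

We have shown that checking morality is fixed-parameter tractable in the total excess of a perfect elimination kit. Two nearby parameters behave differently. The problem is W[1]-hard in the number of nodes needed to cover the excess edges, and it is NP-complete at edge distance one from a chordal graph. We have not tried to optimize the running time. It remains open whether $2^{O(k)}n^{O(1)}$ is possible and whether the problem has a polynomial kernel.

## 6 Appendix

### 6.1 Reduction of Clique to graph morality

We prove Theorem 1. Membership in NP is clear. We reduce from the problem of deciding whether a graph $H$ has a clique of size $q\ge2$. This problem is NP-complete, and W[1]-hard with parameter $q$ [Downey and Fellows, 1995].

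It is enough to construct a graph $G$ with a set $C$ of initially marked edges. Let $G^C$ be obtained by adding, for each $uv\in C$, a new node adjacent only to $u$ and $v$. The free moves of the new nodes mark exactly $C$ within $G$. By Lemmas 1 and 2, $G^C$ is moral if and only if $G$ has a complete run from $(\emptyset,C)$.

Adding simplicial nodes preserves chordality. So if $G$ becomes chordal after adding an edge, or after deleting an edge outside $C$, the same holds for $G^C$.

Put $t=\binom q2$ and $m=t+1$. Both constructions contain the following *core* as an induced subgraph.

- There is an independent set of *sites* $s_1,\dots,s_N$. The first $N_0=m|V(H)|$ are *vertex sites*, with $m$ assigned to each vertex of $H$. The last $t$ are *lock sites*.
- There is a clique of *helpers*, consisting of $qm$ *tokens* and one *wire* $y_{uv}$ for each edge $uv$ of $H$. Tokens are adjacent to all vertex sites and to no lock site. Wires are adjacent to all sites.
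- The edges from $y_{uv}$ to the $2m$ sites of $u$ and $v$ are unmarked. Every other edge at a helper, including edges leaving the core, is marked.

Nodes outside the core are called *guards*. In both constructions, every site has unmarked edges to two non-adjacent guards.

A site is *open* once it has belonged to the clique of some move. A site that is not open is still present, and its edges have received no new marks.

**Lemma 10** *If a run that eliminates no guard opens all lock sites, then $H$ has a $q$-clique. Conversely, if $H$ has a $q$-clique, then after suitable moves of the $qm$ tokens there are $t$ wires whose edges are all marked.*

*Proof* Consider a run that eliminates no guard. A site cannot be opened by its own move, since that move would drop one of its two unmarked edges to non-adjacent guards. Hence sites are opened only by helpers, and each helper opens at most one.

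Tokens cannot open lock sites, so at least $t$ wires move. After $y_{uv}$ moves, all $2m$ sites of $u$ and $v$ are open, since otherwise it would have dropped an unmarked edge. Just after the $t$-th wire moves, at most $qm+t<(q+1)m$ sites are open. The corresponding $\binom q2$ edges of $H$ therefore have at most $q$ ends in total. These ends form a $q$-clique.

Conversely, let the tokens open the $qm$ sites of a $q$-clique. Each token uses the clique consisting of one site and all remaining helpers. This marks all unmarked edges at the $t$ wires of the $q$-clique. □

### 6.2 Adding one edge

Put $R=2N+2$. Take the intersection graph of the following intervals, and add the edge $a_1b_1$.

| Nodes | Intervals |
|---|---|
| site $s_j$ | $[2j,2j+1]$ |
| each token | $[2,2N_0+1]$ |
| each wire | $[2,2N+1]$ |
| $\ell_j$, $r_j$ for $1\le j\le N$ | $[-3,2j]$, $[2j+1,R+3]$ |
| $a_1,a_2,a_3$ | $[-3,-2]$, $[-2,-1]$, $[-1,0]$ |
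| $b_3,b_2,b_1$ | $[R,R+1]$, $[R+1,R+2]$, $[R+2,R+3]$ |
| $h$, $w$ | $[0,R]$, $[2N_0+2,R]$ |

The unmarked edges outside the core are:

- the edges of the chordless cycle $a_1a_2a_3hb_3b_2b_1$;
- the edges $\ell_ja_1$, $\ell_ja_3$, $r_jb_1$, $r_jb_3$, $s_j\ell_j$ and $s_jr_j$, for every $j$;
- the edges from $w$ to $b_3$ and to the lock sites.

Deleting the unmarked edge $a_1b_1$ leaves an interval graph, which is chordal.

Suppose that there is a complete run, and consider its first move of a guard. No core node is adjacent to an $a_i$ or a $b_i$, so no edge at these six nodes has received a new mark. Every guard other than $w$ therefore still has unmarked edges to two non-adjacent guards, and cannot move.

Thus the first guard to move is $w$. Its clique contains $b_3$, and hence no lock site. Since the move is legal, all lock sites are already open. By Lemma 10, $H$ has a $q$-clique.

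Conversely, suppose that $H$ has a $q$-clique. Move the tokens as in Lemma 10. Match the $t$ wires it provides to the lock sites, and move each such wire $y$ with the clique $\{y,s,w\}$, where $s$ is its lock site. Put $\Lambda=\{\ell_1,\dots,\ell_N\}$. The following moves are then legal in order:
$$(w,\{w,h,b_3\}),\quad(h,\{h,a_3\}\cup\Lambda),\quad(a_3,\{a_3,a_2\}),\quad(a_2,\{a_2,a_1\}\cup\Lambda),\quad(a_1,\{a_1,b_1\}).$$
An interval graph remains, and free moves complete the run. This proves part 1 of Theorem 1.

This run has at most $p=qm+t+5=O(q^3)$ paid nodes, and they cover all marriages of the resulting DAG. If $H$ has no $q$-clique, $G^C$ is not moral at all. This proves the W[1]-hardness statement.

### 6.3 Deleting one edge

Add the following guards to the core:

- nodes $w_0,\dots,w_N$, adjacent to each other and to all core nodes;
- a node $z$, adjacent to every $w_i$ and to no core node;
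- two non-adjacent nodes $a,b$, each adjacent to all other nodes.

The unmarked edges outside the core join $a$ and $b$ to $z$ and to all sites, and join each $w_i$ to $z$ and to all lock sites. After adding $ab$, the sites and $z$ form an independent set and the other nodes form a clique. That graph is chordal.

Suppose that there is a complete run, and consider its first move of a guard. All neighbours of $z$ are guards, so all edges at $z$ are still unmarked. The node $z$ cannot move, because $a$ and $b$ are non-adjacent. So the guard is $a$, $b$ or some $w_i$, and its clique contains $z$ and hence no lock site. Its edges to the lock sites were initially unmarked, so all lock sites are already open. By Lemma 10, $H$ has a $q$-clique.

Conversely, suppose that $H$ has a $q$-clique, and move the tokens as in Lemma 10. Let the $t$ wires open the lock sites using cliques that contain every $w_i$. Move $w_0$ with the clique $\{z,a,w_0,\dots,w_N\}$. Then move each $w_j$, for $1\le j\le N$, with the clique $\{w_j,s_j,a\}$. All edges at $a$ are now marked, so $(a,\{a\})$ is legal. The remaining graph is chordal, and free moves complete the run. This proves part 2 of Theorem 1. □

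## References

[Anonymous, n.d.] Weak recursively simplicial graphs. Manuscript.

[Cao and Marx, 2016] Y. Cao and D. Marx. Chordal editing is fixed-parameter tractable. *Algorithmica*, 75:118–137, 2016.

[Dirac, 1961] G. A. Dirac. On rigid circuit graphs. *Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg*, 25:71–76, 1961.

[Downey and Fellows, 1995] R. G. Downey and M. R. Fellows. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theoretical Computer Science*, 141:109–131, 1995.

[Grüttemeier and Komusiewicz, 2020] N. Grüttemeier and C. Komusiewicz. Learning Bayesian networks under sparsity constraints: A parameterized complexity analysis. arXiv:2004.14724, 2020.

[Janssen *et al.*, 1989] P. Janssen, P. Jégou, B. Nouguier, and M. C. Vilarem. A filtering process for general constraint-satisfaction problems: Achieving pairwise-consistency using an associated binary representation. In *IEEE International Workshop on Tools for Artificial Intelligence*, pages 420–427, 1989.

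[Li *et al.*, 2019] Y. Li, K. Korb, and L. Allison. The complexity of morality: Checking Markov blanket consistency with DAGs via morality. arXiv:1903.01707, 2019.

[Marx, 2006] D. Marx. Parameterized graph separation problems. *Theoretical Computer Science*, 351:394–406, 2006.

[Marx, 2010] D. Marx. Chordal deletion is fixed-parameter tractable. *Algorithmica*, 57:747–768, 2010.

[Pearl, 1988] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[Pearl and Wermuth, 1993] J. Pearl and N. Wermuth. When can association graphs admit a causal interpretation? In *Fourth International Workshop on Artificial Intelligence and Statistics*, pages 141–150, 1993.

[Radhakrishnan *et al.*, 2016] A. Radhakrishnan, L. Solus, and C. Uhler. Counting Markov equivalence classes by number of immoralities. arXiv:1611.07493, 2016.

[Tsukiyama *et al.*, 1977] S. Tsukiyama, M. Ide, H. Ariyoshi, and I. Shirakawa. A new algorithm for generating all the maximal independent sets. *SIAM Journal on Computing*, 6:505–517, 1977.

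[Verma and Pearl, 1993] T. S. Verma and J. Pearl. Deciding morality of graphs is NP-complete. In *Uncertainty in Artificial Intelligence*, pages 391–399, 1993.
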